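# Exact Mixing Exponents for Norm-Constrained Sampling via the Power Transformation

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhu (2023) proposed to sample a distribution on the $L_p$-ball by mapping it to the Euclidean ball with a coordinatewise power and running the Metropolis-adjusted Langevin algorithm there. The reported rate is $\tilde O\{d\log(1/\varepsilon)\}$ for every $p$. For $p\ne2$, that algorithm omits a Jacobian and has the wrong stationary law. We restore the Jacobian and determine the best possible rate for each fixed $0<p<\infty$, for potentials with fixed curvature bounds and minimizer at the origin. Let $d$ be large, $\varepsilon$ small, $\beta\ge2$ and $n=d\beta/\varepsilon$. With the best step size, the worst-case mixing time of the lazy chain from a $\beta$-warm start is, up to a factor $n^{o(1)}$,
$$d^{1/p}\ \ (p\le1),\qquad d^{p}\ \ (1\le p<2),\qquad d\ \ (p=2),\qquad d^{p}+n^{p(p-2)/(3p-2)}\ \ (p>2).$$
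For $p\ge1$ with $p\neq2$, no choice of drift improves the dimension exponent $p$. For $p\geq 2$, deleting the transformation gives mixing time $O\{d\log^2d\,\log(\beta/\varepsilon)\}$.

**Keywords:** constrained sampling; Langevin Monte Carlo; lower bound; mixing time; norm constraint; singular density

## 1. Introduction

Posteriors restricted to an $L_p$-ball arise in the Bayesian versions of lasso, bridge and ridge regression. One way to sample them is to change variables so that the constraint becomes a Euclidean ball. The Mazur map $x_i\mapsto\mathrm{sgn}(x_i)|x_i|^{p/2}$ does this, and Lan and Shahbaba [2] used it in their spherical augmentation method. Zhu [1] combined it with the Metropolis-adjusted Langevin algorithm (MALA) and listed the same rate, $\tilde O\{d\log(1/\varepsilon)\}$, for all norms. However, for $p\neq2$ the transformed density vanishes or blows up on every coordinate hyperplane.

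Three lines of work bear on such targets. The first gives non-asymptotic bounds for Metropolis chains. These cover smooth potentials [3–5] and, more recently, Lipschitz perturbations [6], steep potentials [7] and smooth targets with a Poincaré inequality [8]. Our transformed potential has logarithmic singularities inside its domain.

The second line is optimal scaling. Random-walk Metropolis has time scale $d$ on smooth product targets [9], and also on products that vanish to high order at an endpoint [10]. The time scale is $d^2$ for discontinuous densities [11]. Vogrinc and Kendall [12] obtained a continuum of anomalous scalings from fractional Brownian potentials, and asked which features of a density cause them. These are the closest precedents for our exponents. They concern stationary chains and do not give total variation mixing times.

The third line treats general convex bodies. For example, the bound of [13] gives $\tilde O(d^{2-2/p})$ queries for the uniform law on the $L_p$-ball with $p\ge2$, from an $O(1)$-warm start.

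In this paper, we find how fast the transformed algorithm can be when $p$ is finite, the curvature bounds are fixed and the mode is at the origin. A truncated Gaussian gives lower bounds for all step sizes. We match them, up to subpolynomial factors, jointly in dimension, accuracy and warmness. For $p\ge1$ with $p\ne2$, the dimension bound holds for an arbitrary proposal mean. To our knowledge, these are the first matching high-dimensional mixing bounds for a Metropolis chain whose target has power singularities. We also show that, for $p\ge2$, the rate listed in [1] is attained without the transformation.

Section 2 sets up the problem, Section 3 describes the algorithms, Section 4 states the results and Section 5 concludes. Appendix A collects standard tools and Appendix B contains the proofs.

**Notation:** We write $|\cdot|$ for the Euclidean norm, $|x|_p=(\sum_i|x_i|^p)^{1/p}$, and $\mathbb B(0,r)$ for the closed Euclidean ball. The indicator function is $I$, and $\mathrm{osc}(f)=\sup f-\inf f$. The density of $\mathcal N(0,s^2I_d)$, or of its one-dimensional version, is $\gamma_s$. The vector $\xi$ is standard Gaussian and independent of the current state. Positive constants $c,C,d_0,\varepsilon_0$ depend only on $p,m,L$, and also on $\eta$ where that parameter appears.

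## 2. Preliminaries and Problem Set-Up

### 2.1. Mixing from a Warm Start

A law $\mathbb P^0$ is $\beta$-warm for $\Pi$ if $\mathbb P^0\le\beta\Pi$. For a Markov kernel $P$ with stationary law $\Pi$, define
$$\tau(\varepsilon,\beta)=\sup_{\mathbb P^0\le\beta\Pi}\ \min\{k:\|\mathbb P^0P^k-\Pi\|_{\rm TV}\le\varepsilon\}.$$
Throughout, $\beta\ge2$, $0<\varepsilon\le1/2$ and $n=d\beta/\varepsilon$. As in the proofs of [1], upper bounds concern the $1/2$-lazy chain. Our lower bounds hold with or without laziness.

### 2.2. Problem Set-Up

Fix $0<p<\infty$ and let $\mathcal X=\{x\in\mathbb R^d:|x|_p\le1\}$. The target $\Pi^*$ has density $\pi^*(x)\propto e^{-U(x)}I(x\in\mathcal X)$.

**Assumption 1.** *The potential $U$ is twice continuously differentiable, $U(0)=0$, $\nabla U(0)=0$, and $mI_d\preceq\nabla^2U\preceq LI_d$ for constants $L\ge m>0$ that do not depend on $d$.*

This is Assumption 1 of [1], with the minimizer placed at the center as in the proofs there. Corollary 1 of [1] also requires $L^{-15/8}m^2\ge12d$. That condition forces $L\ge(12d)^8$, and we do not impose it.

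## 3. The Constrained Langevin Algorithms

### 3.1. Sampling via the Power Transformation

Put $\alpha=2/p$ and $g(y)_i=\mathrm{sgn}(y_i)|y_i|^\alpha$. The map $g$ is a bijection from $\mathbb B(0,1)$ to $\mathcal X$. If $X\sim\Pi^*$, then $g^{-1}(X)$ has density
$$\pi^{g}(y)\propto e^{-U(g(y))}\prod_{i=1}^d|y_i|^{\alpha-1}\,I(|y|\le1).\tag{1}$$

**Algorithm T.** The inputs are a step size $h>0$ and a measurable map $M:\mathbb B(0,1)\to\mathbb R^d$. From the state $x$:

1. Set $y=g^{-1}(x)$ and draw $y'\sim\mathcal N\{M(y),2hI_d\}$. Write $q(y,y')$ for this proposal density.
2. Move to $g(y')$ with probability $\min\left\{1,\dfrac{\pi^g(y')q(y',y)}{\pi^g(y)q(y,y')}\right\}$. Otherwise stay at $x$.

The chain is reversible with respect to $\Pi^*$. We call $M(y)=y-h\nabla U(y)$, the choice made in [1], the *standard drift*.

**Remark 1.** Algorithm 3 of [1] uses $e^{-U(y)}I(|y|\le1)$ in place of (1). Its stationary density on $\mathcal X$ is therefore proportional to $e^{-U(g^{-1}(x))}\prod_i|x_i|^{p/2-1}$, which differs from $\pi^*$ when $p\ne2$. Algorithm T with the standard drift keeps its proposal and corrects its acceptance ratio.

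### 3.2. Sampling via Direct Rejection

**Algorithm D.** From the state $x$, propose $x'\sim\mathcal N\{x-h\nabla U(x),2hI_d\}$ and apply the Metropolis–Hastings rule for $\pi^*$. Proposals outside $\mathcal X$ are rejected.

For $p=2$, this coincides with Algorithm T under the standard drift, and with Algorithm 2 of [1] on the unit ball.

## 4. Theoretical Results

Define the exponents
$$a_p=\begin{cases}\max(p,1/p),&p\ne2,\\1,&p=2,\end{cases}\qquad b_p=\begin{cases}0,&p\le2,\\ \dfrac{p(p-2)}{3p-2},&p>2.\end{cases}$$

### 4.1. Lower Bounds on the Mixing Time

**Theorem 1.** *Let $U(x)=m|x|^2/2$, $d\ge d_0$, $\varepsilon\le\varepsilon_0$ and $\beta\ge2$. For every step size $h>0$, Algorithm T satisfies the following.*

*(i) With the standard drift and any $0<p<\infty$,*
$$\tau(\varepsilon,\beta)\ge c\left\{(d/\log d)^{a_p}+n^{b_p}\right\}.$$

*(ii) With any measurable $M$ and any $1\le p<\infty$ with $p\ne2$,*
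$$\tau(\varepsilon,\beta)\ge c\left\{(d/\log d)^{p}+n^{\max(p-2,0)/3}\right\}.$$

**Remark 2.** Part (ii) covers the full Langevin drift $M(y)=y+h\nabla\log\pi^g(y)$ and all of its truncated, smoothed or proximal variants. The map $M$ may depend on $U$ and $h$.

**Remark 3.** Three mechanisms are at work. Measure the proposal's standard deviation $\sigma$ in units of a typical coordinate. About $d\sigma^{2/p}$ coordinates then lie within one step of a singularity, and proposals are rejected when this number is large. This gives $d^p$. For $p<1$, the ball forces $\sigma\lesssim d^{-1/2}$, while a coordinate changes sign at rate $\sigma^{2/p}$. This gives $d^{1/p}$. For $p>2$, the hyperplanes trap the chain, and smaller steps deepen the traps. This gives $n^{b_p}$.

### 4.2. Upper Bounds on the Mixing Time

The next theorem shows that both exponents in Theorem 1(i) are exact.

**Theorem 2.** *Let $0<p<\infty$, $\eta>0$ and $d\ge d_0$. There is a step size, depending only on $p,m,L,\eta,d,n$, such that for every $U$ satisfying Assumption 1, the lazy version of Algorithm T with the standard drift satisfies*
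$$\tau(\varepsilon,\beta)\le Cn^{\eta}\left(d^{a_p}+n^{b_p}\right).$$

For $p>2$, the slowdown is caused by the transformation.

**Theorem 3.** *Let $2\le p<\infty$ and $d\ge d_0$, and let Assumption 1 hold. With $h=c\,d^{-1-2/p}$ for a suitable $c>0$, the lazy version of Algorithm D satisfies*
$$\tau(\varepsilon,\beta)\le Cd\log^2d\,\log(\beta/\varepsilon).$$

**Remark 4.** At $p=2$, Theorems 1 and 3 show that linear dependence on $d$ is optimal for the unit Euclidean ball, up to logarithms. At $p=4$, the transformation raises the cost from about $d\log(\beta/\varepsilon)$ to about $d^4+(d\beta/\varepsilon)^{4/5}$. Table 1 summarizes the results.

**Table 1.** Worst-case mixing times under Assumption 1, with logarithmic factors omitted.

| Norm | Algorithm T, standard drift (exact up to $n^{o(1)}$) | Algorithm T, any drift (lower bound) | Algorithm D (upper bound) |
|---|---|---|---|
| $0<p<1$ | $d^{1/p}$ | – | – |
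| $1\le p<2$ | $d^p$ | $d^p$ | – |
| $p=2$ | $d$ | – | $d$ |
| $2<p<\infty$ | $d^p+n^{p(p-2)/(3p-2)}$ | $d^p+n^{(p-2)/3}$ | $d$ |

## 5. Discussion and Conclusions

Under Assumption 1, the corrected form of Zhu's norm-constrained sampler has dimension exponent one for exactly two finite values of $p$: the lasso constraint $p=1$ and the ridge constraint $p=2$. For $p>2$, the Metropolis–Hastings step also fails to give logarithmic dependence on the accuracy, whatever the drift and step size. Direct rejection has neither problem in that range.

We have not treated $p=\infty$, for which [1] uses a different, radial map. Our lower bounds concern Gaussian proposals with a fixed isotropic covariance, so they do not cover the Hamiltonian samplers of [2]. For $p>2$, the best accuracy exponent over all drifts lies between $(p-2)/3$ and $b_p$, and its value remains open.

## Appendix A. Some Markov Chain Basics and Functional Inequalities

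For a Metropolis–Hastings chain with stationary law $\pi$, let the *flow* $\Phi(\mathrm dz,\mathrm dz')$ be the stationary probability of an accepted move from $z$ to $z'$. It is symmetric, and both of its marginals are at most $\pi$. Its total mass $\mathsf a$ is the acceptance rate. The Dirichlet form is $\mathcal E(f)=\frac12\int\{f(z)-f(z')\}^2\,\mathrm d\Phi$.

The following lemma is standard in substance. Compare [4] for (i), and the weak Poincaré inequalities of [14] for (iii).

**Lemma A1.**

*(i) If $0\le f\le2$ and $\mathrm{Var}_\pi f\ge8\varepsilon$, then $\tau(\varepsilon,\beta)\ge\mathrm{Var}_\pi f/\{2\mathcal E(f)\}$.*

*(ii) If $4\varepsilon/\beta\le\pi(A)\le1/\beta$, then $\tau(\varepsilon,\beta)\ge\pi(A)/\{4\Phi(A^c\times A)\}$.*

*(iii) Suppose the chain is lazy, $T\ge1$, and $\mathrm{Var}_\pi f\le T\mathcal E(f)+\frac{\varepsilon}{2\beta}\mathrm{osc}(f)^2$ for all bounded $f$. Then $\tau(\varepsilon,\beta)\le2\lceil T\log(2\beta/\varepsilon)\rceil$.*

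**Proof.** (i) Start from the relative density $1+(f-\mathbb E_\pi f)/2\in[0,2]$. Since $\lambda^k\ge1-k(1-\lambda)$ on $[-1,1]$, the mean of $f$ at time $k$ exceeds $\mathbb E_\pi f$ by at least $\{\mathrm{Var}_\pi f-k\mathcal E(f)\}/2$. At the mixing time this excess is at most $2\varepsilon$.

(ii) Start from the relative density that equals $\beta$ on $A$ and is constant elsewhere. The law stays $\beta$-warm, so its mass on $A$ at time $k$ exceeds $\pi(A)$ by at least $\beta\pi(A)/2-k\beta\Phi(A^c\times A)$. At the mixing time this excess is at most $\varepsilon\le\beta\pi(A)/4$.

(iii) Laziness gives $\mathrm{Var}(Pf)\le\mathrm{Var}f-\mathcal E(f)$. Hence $\mathrm{Var}(P^kf)\le\{e^{-k/T}+\varepsilon/(2\beta)\}\,\mathrm{osc}(f)^2$. If $p^0$ is the initial relative density, the error on a set $A$ at time $2k$ is $\mathrm{Cov}_\pi(P^kp^0,P^kI_A)$. Apply the Cauchy–Schwarz inequality. □

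The Poincaré constant of a law is the least $C_P$ with $\mathrm{Var}f\le C_P\mathbb E|\nabla f|^2$. We freely use the Gaussian Poincaré inequality, the Efron–Stein inequality, stability of $C_P$ under bounded perturbations, and the exponential tails of Lipschitz functions under a Poincaré inequality. We also use four published results.

**(F1) Hardy's inequality [17].** Let $\mu$ be a positive weight on an interval with endpoint $s$. Then $\int\{f-f(s)\}^2\mathrm d\mu\le4B\int f'^2\mathrm d\mu$. Here $B$ is the supremum over $t$ of $|\int_s^t1/\mu|$ times the mass on the side of $t$ away from $s$.

**(F2) Prékopa and Brascamp–Lieb [18].** Marginals of log-concave functions are log-concave. Suppose $V$ is convex and $C^2$, and $\langle v,\nabla f(x)\rangle^2\le\Theta(x)\,v^{\rm T}\nabla^2V(x)v$ for all $v$ and almost all $x$. Then $\mathrm{Var}f\le\mathbb E\Theta$ under the law proportional to $e^{-V}$. An $s^{-2}$-strongly log-concave law has covariance at most $s^2I_d$.

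**(F3) Helffer's criterion, as treated in [19].** Suppose every one-coordinate conditional law of $e^{-V}$ has $C_P\le1/s$, and $\nabla^2V-\mathrm{diag}(\nabla^2V)\succeq-s'I_d$ with $s'<s$. Then $C_P\le1/(s-s')$.

**(F4) E. Milman's theorem [20].** If a law is log-concave and every 1-Lipschitz function is within $s$ of a constant in $L^1$, then $C_P$ is at most a universal multiple of $s^2$.

## Appendix B. Proofs

### Appendix B.1. Rescaling and Two Density Estimates

Throughout, $d$ is large. Put
$$\rho=\sqrt{\alpha d},\qquad z=\rho y,\qquad u=g(z)=\rho^\alpha x,\qquad W(u)=U(\rho^{-\alpha}u),\qquad\sigma^2=2h\rho^2.$$
Bijections preserve warmness and total variation, so we study Algorithm T in the variable $z\in D=\mathbb B(0,\rho)$. Its proposal has covariance $\sigma^2I_d$ and its target is
$$\pi(z)\propto e^{-W(g(z))}\prod_i|z_i|^{\alpha-1}I(z\in D).$$
Let $Z\sim\pi$. Then $u=g(Z)$ has density proportional to $e^{-W}$ on $\mathcal K=\{|u|_p^p\le\rho^2\}$.

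If $p\le2$, then $0\le W\le L/2$ on $\mathcal K$. Replacing $W$ by zero then changes $\pi$ by a bounded factor. If $p\ge2$, then
$$0\preceq\nabla^2W\preceq Cd^{-\alpha}I_d,\qquad|\nabla W(u)|\le Cd^{-\alpha}|u|,\qquad\sup_{\mathcal K}|u|\le C\sqrt d.\tag{A1}$$

For the standard drift,
$$q(y,y')=\gamma_{\sqrt{2h}}(y'-y)\exp\{-\langle y'-y,\nabla U(y)\rangle/2-h|\nabla U(y)|^2/4\},$$
and $|\nabla U|\le L$ on the unit ball. Let $\Phi_0$ be the measure with density $\min\{\pi(z),\pi(z')\}\gamma_\sigma(z-z')$. It follows that
$$\Phi\le C\Phi_0\ \text{ for all }h,\qquad\Phi\ge c\Phi_0\ \text{ for }h\le1.\tag{A2}$$

**Lemma A2.** *There is a constant $r_0>0$ such that, for every nonempty index set $J$, the density of $(Z_i)_{i\in J}$ is at most $\prod_{i\in J}C|z_i|^{\alpha-1}$ on $[-r_0,r_0]^J$. Consequently, for every $\psi\ge0$,*
$$\mathbb E\prod_i\{1+\psi(Z_i)\}\le\exp\Big\{d\sup_{|t|>r_0}\psi(t)+Cd\int_{-r_0}^{r_0}\psi(t)|t|^{\alpha-1}\mathrm dt\Big\}.\tag{A3}$$

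**Proof.** If $p\le2$, take $W=0$. Let $k=|J|$ and write $u=(v,w)$ with $v=u_J$. Let $P(v)$ be the integral of $e^{-W(v,w)}$ over $|w|_p^p\le\rho^2-|v|_p^p$, and let $P_0(v)$ be its integral over $|w|_p^p\le\rho^2$. Fix $s\in(0,1]$ with $(2s)^p\le\alpha/2$.

For $v\in[-2s,2s]^k$, multiplying $w$ by $\{1-k/(2d)\}^{1/p}$ sends the second domain into the first. This map has Jacobian at least $e^{-Ck}$ and changes $W$ by at most $Ck$, by (A1). Hence $e^{-Ck}P_0\le P\le P_0$ on that cube.

Since $\nabla^2W\preceq I_d$, the arithmetic–geometric mean inequality gives $P_0(v+v')+P_0(v-v')\ge2e^{-k/2}P_0(v)$ for $v,v'\in[-s,s]^k$. Integrating over $v'$ yields $P(v)\le C^k\int P$. This is the first claim, with $r_0=s^{1/\alpha}$.

For (A3), bound $1+\psi$ by $(1+\sup_{|t|>r_0}\psi)(1+\psi I_{[-r_0,r_0]})$ and expand the product. □

**Lemma A3.** *For some $\theta\in[1/4,1/2]$, the law of $g(Z)$ is at most $Cd\,\hat\pi$, where $\hat\pi$ is the probability measure on $\mathbb R^d$ with density proportional to $\exp\{-\theta|u|_p^p-W(u)I(p>2)\}$.*

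**Proof.** If $p\le2$, take $W=0$. Let $\Lambda(s)=\int_{|u|_p^p\le s}e^{-W}\mathrm du$. This function is log-concave, by (F2) if $p>2$ and because $\Lambda(s)\propto s^{d/p}$ otherwise. Scaling gives
$$(\log\Lambda)'(s)=\frac{d-\mathbb E_s\langle u,\nabla W(u)\rangle}{ps}\le\frac{\rho^2}{2s},$$
where $\mathbb E_s$ refers to $e^{-W}$ normalized on $\{|u|_p^p\le s\}$.

Put $\theta=(\log\Lambda)'(\rho^2)$, which lies in $[1/4,1/2]$ by (A1). The function $e^{-\theta s}\Lambda(s)$ is maximal at $s=\rho^2$, and its logarithmic derivative is at most $-1/8$ for $s\ge4\rho^2$. The normalizing constant of $\hat\pi$ is therefore
$$\int_0^\infty\theta e^{-\theta s}\Lambda(s)\,\mathrm ds\le Cd\,e^{-\theta\rho^2}\Lambda(\rho^2).$$
The claim follows because $|u|_p^p\le\rho^2$ on $\mathcal K$. □

### Appendix B.2. Proof of Theorem 1

Write $\tau=\tau(\varepsilon,\beta)$, and let $M$ now denote the proposal mean in the variable $z$.

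For Gaussian $U$, the density of $u_1$ is even and nonincreasing in $|u_1|$. It is bounded by Lemma A2, and $\mathbb E|u_1|^p\le\alpha$ by exchangeability. Hence $|u_1|$ lies in a fixed compact subinterval of $(0,\infty)$ with probability at least $1/2$. By monotonicity, the density is bounded below near zero. Thus the density $\pi_1$ of $Z_1$ satisfies, for a constant $r_1>0$,
$$\pi_1(t)\le C|t|^{\alpha-1}\ \ (t\in\mathbb R),\qquad\pi_1(t)\ge c|t|^{\alpha-1}\ \ (|t|\le r_1).\tag{A4}$$

**Step 1: small steps are slow for every drift.** Fix Lipschitz functions $\psi_1,\dots,\psi_4:\mathbb R\to[0,1]$ with disjoint supports in $(0,r_1)$, each equal to one on an interval. Put $f_j(z)=\psi_j(z_1)+\psi_j(M_1(z))$. Since $\sum_jf_j\le2$, some $j$ has $\mathbb E_\pi f_j\le1/2$. By (A4), $\pi(f_j\ge1)\ge c$, so $\mathrm{Var}_\pi f_j\ge c$. Now
$$f_j(z')-f_j(z)=\{\psi_j(z_1')-\psi_j(M_1(z))\}-\{\psi_j(z_1)-\psi_j(M_1(z'))\}.$$
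The flow is dominated by the joint law of the state and the proposal, so the first term has $L^2(\Phi)$-norm at most $C\sigma$. By symmetry of $\Phi$, so does the second. Also $\mathcal E(f_j)\le2\mathsf a$. Lemma A1(i) gives
$$\tau\ge c/\min(\sigma^2,\mathsf a).\tag{A5}$$

**Step 2: large steps are rejected for every drift when $p\ne2$.** We construct a function $\chi$, supported in $[-3,3]$, with $|\chi|\le1/2$ and
$$\mathbb E\chi(x+\xi_1)\le0\ \text{ for all }x\in\mathbb R,\qquad\int\frac{\chi(t)}{1+\chi(t)}|t|^{\alpha-1}\mathrm dt>0.\tag{A6}$$
Take $\chi(t)$ to be a small positive multiple of $e^{t^2/2}\chi_0(|t|)$. It suffices to find a bounded $\chi_0$ on $[0,3]$ with
$$\int_0^3\chi_0(t)\cosh(xt)\,\mathrm dt\le0\ \text{ for all }x,\qquad\int_0^3\chi_0(t)\,t^{\alpha-1}e^{t^2/2}\,\mathrm dt>0.$$

If $\alpha<1$, take $\chi_0=s^{-1}I_{[0,s]}-I_{[1,2]}$ with $s$ small. The first condition holds because $\cosh(xt)$ is nondecreasing in $t\geq0$. The second holds because $s^{\alpha-1}\to\infty$.

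If $\alpha>1$, take $\chi_0=I_{[0,1]}-\zeta I_{[2,3]}-(\zeta s)^{-1}I_{[0,s]}$. The first integral is at most $\cosh x-\zeta\cosh^2x-\zeta^{-1}\le0$. The second is positive if we choose first $\zeta>0$ and then $s>0$ small.

Let $\sigma_*=(K\log d/d)^{1/\alpha}$ for a large constant $K$, and put $S(z)=\prod_i\{1+\chi(z_i/\sigma_*)\}$. If $\sigma\ge\sigma_*$, every proposal law is a mixture of laws $\mathcal N(x,\sigma_*^2I_d)$. Then (A6) gives $\int S(z')\,\mathrm d\Phi\le1$.

In the variable $z$, the measure $\hat\pi$ of Lemma A3 is a product. On $|t|\le3\sigma_*$, each factor has density $c_d|t|^{\alpha-1}\{1+o(1)\}$ with $c_d\ge c$. By (A6) and Lemma A3,
$$\int S(z')^{-1}\mathrm d\Phi\le\mathbb E_\pi S^{-1}\le Cd\,(1-c\sigma_*^\alpha)^d\le Cd^{1-cK}.$$
The Cauchy–Schwarz inequality gives $\mathsf a^2\le Cd^{1-cK}$. For large $K$, therefore, $\mathsf a\le d^{-p}$ whenever $\sigma\ge\sigma_*$. Together with (A5), this yields $\tau\ge c(d/\log d)^p$ for all $\sigma$ and $M$.

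**Step 3: the standard drift with $p=2$ or $p<1$.** Here $W$ is bounded, so $\mathbb P(|Z|\le r)\le C(r/\rho)^{\rho^2}$. This gives $\mathbb P(\rho^2-|Z|^2\ge s)\le Ce^{-s/2}$. Moreover, $|Z+\sigma\xi|^2-|Z|^2\ge\sigma^2d/4$ unless $|\xi|^2<d/2$ or $\langle Z,\xi\rangle<-\sigma d/8$. By (A2) and Gaussian tail bounds,
$$\mathsf a\le C\,\mathbb P(Z+\sigma\xi\in D)\le Ce^{-cd\min(\sigma^2,1)}.$$
If $\sigma^2\ge K\log d/d$ with $K$ large, (A5) gives $\tau\ge cd^{a_p}$.

Suppose $\sigma^2<K\log d/d$. For $p=2$, (A5) gives $\tau\ge cd/\log d$. For $p<1$, take $f=I(z_1>0)$, which has variance $1/4$. By (A2) and (A4),
$$\mathcal E(f)\le C\,\mathbb P(|Z_1|\le\sigma|\xi_1|)\le C\sigma^\alpha.$$
Lemma A1(i) gives $\tau\ge c(d/\log d)^{1/p}$.

**Step 4: traps for $p>2$.** Let $A=\{z:\min_i|z_i|\le t\}$ with $t^\alpha=K/n$, so that $dt^\alpha=K\varepsilon/\beta$. Bonferroni's inequality, (A4) and Lemma A2 give
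$$c\,dt^\alpha-C(dt^\alpha)^2\le\pi(A)\le C\,dt^\alpha.$$
Choose $K$ large and then $\varepsilon_0$ small. Then $\pi(A)\ge c\,dt^\alpha$, and Lemma A1(ii) applies.

By (A4), the density of $Z_1+\sigma\xi_1$ is at most $C\sigma^{\alpha-1}$. For the standard drift, (A2) therefore gives $\Phi(A^c\times A)\le Cdt\sigma^{\alpha-1}$, and so $\tau\ge c(\sigma/t)^{1-\alpha}$. Combining this with $\tau\ge c\sigma^{-2}$ eliminates $\sigma$:
$$\tau^{3-\alpha}=\tau^2\,\tau^{1-\alpha}\ge c\,t^{-2(1-\alpha)}\ge c\,n^{p-2}.$$
Since $(p-2)/(3-\alpha)=b_p$, we obtain $\tau\ge cn^{b_p}$.

For an arbitrary drift, $\Phi(A^c\times A)\le dt/\sigma$, so $\tau\ge c\sigma t^{\alpha-1}$. The same elimination gives $\tau^3\ge cn^{p-2}$. Steps 2–4 prove both parts. □

### Appendix B.3. A Poincaré Inequality for the Smoothed Target

**Lemma A4.** *Let $p\ne2$, $0<\delta\le1/2$ and $\kappa=1+\int_\delta^1t^{1-\alpha}\mathrm dt$. For every bounded Lipschitz $F$,*
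$$\mathrm{Var}\,F(Z+\delta\xi)\le C\kappa\,\mathbb E|\nabla F(Z+\delta\xi)|^2.$$

**Proof.** Put $G(z)=\mathbb EF(z+\delta\xi)$, so that $|\nabla G(z)|^2\le\mathbb E|\nabla F(z+\delta\xi)|^2$. By the Gaussian Poincaré inequality in $\xi$, it suffices to bound $\mathrm{Var}\,G(Z)$.

**Case $p<2$.** We may take $W=0$. Let $\mu$ be the probability density proportional to $|t|^{\alpha-1}e^{-t^2/2}$. For $s\in[\delta,2\delta]$, the constant $B$ in (F1) is at most $C\kappa$ on $[s,\infty)$ and at most $C$ on $(0,s]$. Hence
$$\int\{f(t)-f(s\,\mathrm{sgn}\,t)\}^2\mathrm d\mu\le C\kappa\int f'^2\mathrm d\mu.$$
Averaging over $s\in[\delta,2\delta]$ with weight $\mu$ gives
$$\mathrm{Var}_\mu f\le C\kappa\int f'^2\mathrm d\mu+C\delta^{-\alpha}\int_{|t|\le2\delta}\{f(t)-f(-t)\}^2\mathrm d\mu.\tag{A7}$$

We pass to the ball by a radial transport, as in [21]. Let $Q\sim\mu^{\otimes d}$ and $k=\rho^2=\alpha d$. The radius $|Q|$ has density proportional to $r^{k-1}e^{-r^2/2}$ and is independent of $Q/|Q|$. We can therefore realize $Z$ as $\Upsilon(|Q|)Q/|Q|$, where $\Upsilon(r)=\rho\,\mathbb P(|Q|\le r)^{1/k}$.

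The bound $\Gamma(k/2+1)\ge\{k/(2e)\}^{k/2}$ gives $\Upsilon(r)\le\sqrt e\,r$. Since $e^{-r^2/2}$ decreases, $0\le\Upsilon'(r)\le\Upsilon(r)/r$. So the map $Q\mapsto Z$ is 2-Lipschitz, satisfies $|Z_i|\le2|Q_i|$, and commutes with sign changes.

Write $z^{(i)}$ for $z$ with its $i$th sign changed. The Efron–Stein inequality and (A7) give
$$\mathrm{Var}\,G(Z)\le C\kappa\,\mathbb E|\nabla G(Z)|^2+C\delta^{-\alpha}\sum_i\mathbb E\big[\{G(Z)-G(Z^{(i)})\}^2;\,|Z_i|\le4\delta\big].$$
If $|t|\le|z_i|\le4\delta$, then $\gamma_\delta(r-t)\le e^8\{\gamma_\delta(r-z_i)+\gamma_\delta(r+z_i)\}$ for all $r\in\mathbb R$. Integrating $\partial_iG$ from $z^{(i)}$ to $z$ therefore gives
$$\{G(z)-G(z^{(i)})\}^2\le C\delta^2\,\mathbb E\{|\partial_iF(z+\delta\xi)|^2+|\partial_iF(z^{(i)}+\delta\xi)|^2\}.$$
Since $Z^{(i)}$ has the law of $Z$ and $\delta^{2-\alpha}\le C\kappa$, the claim follows.

**Case $p>2$.** We show that $\pi$ itself has $C_P\le C$. We work in the unscaled variables $x$ and $y$, and treat the direction first. By (A1), $0\le U\le\langle x,\nabla U\rangle\le d/2$ on $\mathcal X$.

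In the spirit of Ball's construction [22], define
$$N(x)=|x|_p\exp\{U(x/|x|_p)/d\}.$$
The function $(x,s)\mapsto se^{U(x/s)/d}-s/2$ is convex, since it is a perspective function minus a linear term. On the convex cone $\{s\ge|x|_p\}$ it is nondecreasing in $s$. Minimizing over $s$ shows that $N(x)-|x|_p/2$ is convex. As $N\ge|\cdot|_p$, we obtain
$$\nabla^2(N^p)\succeq\tfrac p2|x|_p^{p-1}\nabla^2|x|_p.$$
Decompose any vector as $v=w+sx$, with $w$ orthogonal to $\nabla|x|_p$. The Hessian of $|x|_p$ annihilates $x$, so
$$v^{\rm T}\nabla^2(N^p)v\ge\tfrac12w^{\rm T}\nabla^2(|x|_p^p)w=\tfrac{p(p-1)}2\sum_i|x_i|^{p-2}w_i^2.$$
Let $\psi$ be smooth away from the origin and homogeneous of degree zero, and put $f=\psi\circ g^{-1}$. Then $\langle x,\nabla f\rangle=0$. By the Cauchy–Schwarz inequality,
$$\langle v,\nabla f\rangle^2=\Big(\tfrac p2\sum_i|x_i|^{p/2-1}w_i\,\partial_i\psi\Big)^2\le|\nabla\psi(g^{-1}(x))|^2\;v^{\rm T}\nabla^2(N^p)v.$$

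Now draw $x$ with density proportional to $e^{-N^p}$. In polar coordinates, $N^p$ has the Gamma$(d/p)$ law and is independent of the unit vector $\vartheta=g^{-1}(x/|x|_p)$. The law $\varsigma$ of $\vartheta$ has density proportional to $e^{-U(g(\vartheta))}\prod_i|\vartheta_i|^{\alpha-1}$ on the sphere. Moreover,
$$|\nabla\psi(g^{-1}(x))|^2=|x|_p^{-p}|\nabla\psi(\vartheta)|^2\le e^{p/2}N^{-p}|\nabla\psi(\vartheta)|^2,$$
and $\mathbb EN^{-p}=1/(d/p-1)$. By (F2),
$$\mathrm{Var}_\varsigma\psi\le(C/d)\,\mathbb E_\varsigma|\nabla\psi|^2.\tag{A8}$$

It remains to add the radius. Write $y=r\vartheta$ and $\lambda(\mathrm dr)=kr^{k-1}\mathrm dr$ on $(0,1]$, with $k=\alpha d$. Then $\pi^g$ is proportional to $\varsigma(\mathrm d\vartheta)\lambda_\vartheta(\mathrm dr)$, where
$$\lambda_\vartheta=e^{U(g(\vartheta))-U(g(r\vartheta))}\lambda.$$
We have $0\le\partial_rU(g(r\vartheta))\le k/(2r)$. Hence $\lambda\le\lambda_\vartheta\le r^{-k/2}\lambda$, so $\lambda_\vartheta$ has mass in $[1,2]$. Its density has logarithmic derivative at least $k/4$, so (F1) holds at the endpoint $r=1$ with $B\le16/k^2$.

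For smooth $f$, put $\psi(\vartheta)=\int f(r\vartheta)\,\lambda(\mathrm dr)$. By (F1), Jensen's inequality and $\lambda\le\lambda_\vartheta$,
$$\int\{f(r\vartheta)-\psi(\vartheta)\}^2\mathrm d\lambda_\vartheta\le\frac C{d^2}\int|\nabla f|^2\mathrm d\lambda_\vartheta,\qquad|\nabla\psi(\vartheta)|^2\le\int|\nabla f|^2\mathrm d\lambda_\vartheta.$$
With (A8), these show that $\pi^g$ has $C_P\le C/d$. Rescaling by $\rho$ completes the proof. □

### Appendix B.4. Proof of Theorem 2

The case $p=2$ follows from Theorem 3, so let $p\ne2$. Choose the step size by
$$\delta=n^{-\eta}\min\{d^{-\max(p,1)/2},\,n^{-b_p/2}\},\qquad\sigma^2=2\delta^2.$$
With $\alpha'=\min(\alpha,2)$, we have $d\delta^{\alpha'}\le n^{-\eta\alpha'}$ and $d\delta^2\le n^{-2\eta}$.

Let $\tilde\pi$ be obtained from $\pi$ by replacing each factor $|z_i|^{\alpha-1}$ with $v(z_i)=(z_i^2+\delta^2)^{(\alpha-1)/2}$, without renormalizing. Put $\omega=\min(\pi,\tilde\pi)$. Thus $\omega=\pi$ if $p<2$, and $\omega=\tilde\pi$ if $p>2$. In this subsection $y$ is a point on the scale of $z$. Define
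$$\bar\pi=\pi*\gamma_\delta,\qquad\bar\omega=\omega*\gamma_\delta,\qquad R_y(z)=\frac{\omega(z)}{\bar\omega(y)},\qquad\nu_y(\mathrm dz)=R_y(z)\gamma_\delta(z-y)\,\mathrm dz.$$
Finally, let $\phi(t)=\delta^2/(t^2+\delta^2)$ and $\mathcal G=\{y\in D:\sum_i\phi(y_i)\le K\}$.

**Lemma A5.** *For fixed $K$ and $q\ge1$, and all $y\in\mathcal G$,*
$$\bar\pi(y)\le C_K\,\bar\omega(y),\qquad\mathbb E\,R_y(y+\delta\xi)^q\le C_{K,q}.$$

**Proof.** Let $w$ be either $v$ or $|\cdot|^{\alpha-1}$, and let $s$ be a real number for which $w^s$ is locally integrable. Then
$$\mathbb E\{w(t+\delta\xi_1)/v(t)\}^s\le1+C_s\phi(t).$$
To see this, scale to $\delta=1$. The left side is bounded on compact sets. As $|t|\to\infty$, Taylor expansion on $\{|\xi_1|\le|t|/2\}$ gives $1+O(t^{-2})$, because the linear term has mean zero. The complementary event contributes an exponentially small amount. By independence,
$$\mathbb E\prod_i\{w(y_i+\delta\xi_i)/v(y_i)\}^s\le e^{C_sK}.\tag{A9}$$

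Next, if $z=y+\delta\xi\in D$, then
$$|W(g(z))-W(g(y))|\le C(1+|\xi|/\sqrt d).\tag{A10}$$
This is immediate for $p<2$. For $p>2$, the bound $|g(z)_i-g(y)_i|\le2|\delta\xi_i|^\alpha$ and concavity give $|g(z)-g(y)|\le2\sqrt d\,\delta^\alpha(|\xi|/\sqrt d)^\alpha$. Then (A10) follows from (A1) and $d\delta^\alpha\le1$.

All exponential moments of $|\xi|/\sqrt d$ are bounded uniformly in $d$. Hölder's inequality, (A9) and (A10) therefore give
$$\bar\pi(y)\le C_K\tilde\pi(y),\qquad\mathbb E\,\omega(y+\delta\xi)^q\le C_{K,q}\tilde\pi(y)^q.$$
For the first bound we use (A9) with $s$ slightly greater than one.

It remains to show that $\bar\omega(y)\ge c_K\tilde\pi(y)$. If $|y|=\rho$, then $y+\delta\xi\in D$ whenever $\langle y,\xi\rangle\le-\rho/4$ and $|\xi|^2\le16d$. This event has probability at least $1/4$. By log-concavity in $y$, we have $\mathbb P(y+\delta\xi\in D)\ge1/4$ throughout $D$.

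Apply (A9) to the weight $w$ that appears in $\omega$, with $s=-1/\alpha$. By Markov's inequality, $\prod_iw(y_i+\delta\xi_i)/v(y_i)\ge c_K$ with probability at least $15/16$. Also $|\xi|\le4\sqrt d$ with probability at least $15/16$. By (A10), $\omega(y+\delta\xi)\ge c_K\tilde\pi(y)$ with probability at least $1/8$. □

**Proof of Theorem 2.** We introduce an auxiliary Gaussian variable, as in the proximal sampler [15,16]. We reflect it into $D$, and we resample from $\omega$ rather than $\pi$. The latter choice makes the trapping time and the diffusion time add instead of multiply.

Fix a large constant $A$, and call an event *negligible* if its probability is at most $Cn^{-A}$.

**Step 1: reflection.** Let $\iota(y)=y$ on $D$ and $\iota(y)=\rho^2y/|y|^2$ outside $D$. This map is 1-Lipschitz. Put $Y^0=Z+\delta\xi$ and $Y=\iota(Y^0)$.

The event $E_1=\{|Y^0|>\rho(1+1/d)\}$ requires $2\delta\langle Z,\xi\rangle+\delta^2|\xi|^2>2\alpha$. Its probability is at most $C\exp(-cn^{2\eta})$, so it is negligible.

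We have $|Z-Y|\le|Z-Y^0|$, because $\iota$ fixes $Z$. Off $E_1$, the change of variables from $Y^0$ to $Y$ has Jacobian factor at most $(1+1/d)^{2d}\le e^2$. Hence the law of $(Z,Y)$, restricted to $E_1^c$, has density at most
$$(1+e^2)\,\pi(z)\gamma_\delta(z-y).\tag{A11}$$

**Step 2: the event $Y\notin\mathcal G$ is negligible.** We have $\phi(t+\delta\xi_1)\le2(1+\xi_1^2)\phi(t)$, and $e^{\lambda\phi}\le1+e^\lambda\phi$ for $\lambda\geq0$. By (A3),
$$\mathbb E\exp\Big\{\lambda\sum_i\phi(Y_i^0)\Big\}\le\mathbb E\prod_i\{1+4e^\lambda\phi(Z_i)\}\le\exp\{Ce^\lambda d\delta^{\alpha'}\log(1/\delta)\}.$$
The right side is bounded when $e^\lambda=n^{\eta\alpha'/2}$. Take $K=2A/(\eta\alpha')$, and apply Markov's inequality and (A11).

**Step 3: the traps have small mass.** Put $H=n^{b_p+\eta}$ and $\mathcal A=\{\pi>H\omega\}$. This set is empty if $p<2$.

Let $p>2$. Then $\pi/\omega=\prod_i(1+\delta^2/z_i^2)^{(1-\alpha)/2}\ge1$. For $0<q<\alpha/(1-\alpha)$, (A3) gives
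$$\mathbb E_\pi(\pi/\omega)^q-1\le C_qd\delta^\alpha.$$
Since $b_p\alpha/(1-\alpha)=1-\alpha b_p/2$, we can choose such a $q$ with $H^q\ge n^{1-\alpha b_p/2}$. Markov's inequality yields
$$\pi(\mathcal A)\le\frac{Cd\delta^\alpha}{H^q-1}\le Cn^{-\alpha\eta}\,\frac dn\le\frac\varepsilon{8\beta}.\tag{A12}$$

**Step 4: comparison with the flow.** Given $(Z,Y)$, draw $Z'$ and $Z''$ independently from $\nu_Y$. For $y\in\mathcal G$, Lemma A5 gives $\nu_y(R_y>n^\eta)\le C_qn^{-\eta(q-1)}$ for every $q\ge1$. Thus the events $R_Y(Z')>n^\eta$ and $R_Y(Z'')>n^\eta$ are negligible.

So is the event $\{Z\notin\mathcal A,\ R_Y(Z)>n^\eta\}$. Indeed, by (A11), its intersection with $E_1^c\cap\{Y\in\mathcal G\}$ has probability at most
$$CH\int_{\mathcal G}\bar\omega(y)\,\nu_y(R_y>n^\eta)\,\mathrm dy,$$
and $\int\bar\omega\le1$. Let $E$ be the union of all the negligible events named so far.

By (A11) and Lemma A5, the law of $(Y,Z',Z'')$ restricted to $E^c$ has density at most
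$$C\,\frac{\omega(z')\omega(z'')}{\bar\omega(y)}\,\gamma_\delta(z'-y)\gamma_\delta(z''-y).$$
On $E^c$,
$$\frac{\omega(z')\omega(z'')}{\bar\omega(y)}=\min\{\omega(z'),\omega(z'')\}\max\{R_y(z'),R_y(z'')\}\le n^\eta\min\{\pi(z'),\pi(z'')\}.$$
Integrating out $y$ shows that the law of $(Z',Z'')$ restricted to $E^c$ is at most $Cn^\eta\Phi_0$.

The same argument applies to $(Y,Z,Z')$ on $E^c\cap\{Z\notin\mathcal A\}$. There we use $\pi(z)\le H\omega(z)$, which costs a factor $H$. By (A2), every $f$ with $0\le f\le1$ satisfies
$$\begin{aligned}\mathbb E\{f(Z')-f(Z'')\}^2&\le Cn^\eta\mathcal E(f)+Cn^{-A},\\ \mathbb E\{f(Z)-f(Z')\}^2&\le CHn^\eta\mathcal E(f)+\pi(\mathcal A)+Cn^{-A}.\end{aligned}\tag{A13}$$

**Step 5: a weak Poincaré inequality.** Let $F(y)=\int f\,\mathrm d\nu_y$. Then $\nabla F(y)=\delta^{-2}\mathrm{Cov}_{\nu_y}\{f(z),z\}$, so $|\nabla F|\le2\rho\delta^{-2}$ everywhere.

For $y\in\mathcal G$ and a unit vector $e$, the Cauchy–Schwarz inequality and Lemma A5 with $q=2$ give $\int\langle e,z-y\rangle^2\mathrm d\nu_y\le C\delta^2$. Hence $|\nabla F(y)|^2\le C\delta^{-2}\mathrm{Var}_{\nu_y}f$ on $\mathcal G$. Applying Lemma A4 to $F\circ\iota$ gives
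$$\mathrm{Var}\,F(Y)\le C\kappa\delta^{-2}\,\mathbb E\{f(Z')-f(Z'')\}^2+C\kappa\rho^2\delta^{-4}n^{-A}.$$
By Jensen's inequality,
$$\mathrm{Var}_\pi f\le2\mathbb E\{f(Z)-f(Z')\}^2+2\mathrm{Var}\,F(Y).$$
The factor $\kappa\rho^2\delta^{-4}$ is bounded by a fixed power of $n$. For $A$ large, (A12) and (A13) therefore give
$$\mathrm{Var}_\pi f\le Cn^\eta(H+\kappa\delta^{-2})\,\mathcal E(f)+\frac\varepsilon{2\beta}.$$
If $p>1$, then $\kappa\delta^{-2}\le Cn^{2\eta}(d^p+n^{b_p})$. If $p\le1$, then $\kappa\delta^{-2}\le C\delta^{-\alpha}\log(1/\delta)\le Cn^{\alpha\eta}d^{1/p}\log n$. Apply Lemma A1(iii), and replace $\eta$ by $\eta/(\alpha+4)$. □

### Appendix B.5. Proof of Theorem 3

We work in the variable $u$. The target is $\pi^{\mathcal K}\propto e^{-W}I_{\mathcal K}$, and the proposal is $\mathcal N\{u-\delta^2\nabla W(u)/2,\delta^2I_d\}$ with $\delta^2=2h\rho^{2\alpha}$. Take $\delta=c_0/\sqrt d$ for a small constant $c_0$.

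**Step 1: the Poincaré constant.** Consider $\hat\pi$ from Lemma A3. Since $p\ge2$, the function $|t|^p$ is a bounded perturbation of a strongly convex function. Hence all one-coordinate conditional laws of $\hat\pi$ have $C_P\le C$. The off-diagonal part of the Hessian of its potential is at least $-Cd^{-\alpha}I_d$, by (A1). So (F3) shows that $\hat\pi$ has $C_P\le C$.

We transfer this bound as in [23]. By Lemma A3, every 1-Lipschitz $f$ satisfies
$$\pi^{\mathcal K}(|f-\mathbb E_{\hat\pi}f|>t)\le Cd\,e^{-ct}.$$
Thus $f$ is within $C\log d$ of a constant in $L^1(\pi^{\mathcal K})$. By (F4), $\pi^{\mathcal K}$ has $C_P\le C\log^2d$.

**Step 2: proposals stay in $\mathcal K$ with constant probability.** Let $\Psi(u)=|u|_p^p$ and $u\in\partial\mathcal K$. Write
$$\Psi(u+\delta\xi)-\Psi(u)=\delta\langle\nabla\Psi(u),\xi\rangle+\Delta.$$
Convexity gives $\Delta\ge0$, and Taylor's formula gives $\mathbb E\Delta\le C\delta^2\sum_i(|u_i|^{p-2}+1)\le Cc_0^2$. Since $2p-2\ge p$, the power-mean inequality gives $\delta|\nabla\Psi(u)|\ge cc_0$. By Markov's inequality,
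$$\mathbb P(u+\delta\xi\in\mathcal K)\ge\mathbb P(\xi_1\le-1/4)-Cc_0\ge1/4$$
for small $c_0$. Log-concavity in $u$ extends this bound to all $u\in\mathcal K$.

By (A1), $W(u+\delta\xi)-W(u)\le1$ with probability $1-o(1)$, uniformly on $\mathcal K$. Hence
$$\ell(u):=\int_{\mathcal K}e^{\{W(u)-W(u')\}/2}\gamma_\delta(u'-u)\,\mathrm du'\ge c\qquad(u\in\mathcal K).$$
Let $\nu_u$ be the probability measure obtained by normalizing this integrand.

**Step 3: the spectral gap.** The proposal density is
$$\gamma_\delta(u'-u)\exp\{-\langle u'-u,\nabla W(u)\rangle/2-\delta^2|\nabla W(u)|^2/8\}.$$
By convexity of $W$ and $\delta|\nabla W|\le1$, its product with $\pi^{\mathcal K}(u)$ is at least $c\{\pi^{\mathcal K}(u)\pi^{\mathcal K}(u')\}^{1/2}\gamma_\delta(u'-u)$. This lower bound is symmetric in $u$ and $u'$, so it also bounds the flow from below. With Step 2,
$$\Phi(\mathrm du,\mathrm du')\ge c\,\pi^{\mathcal K}(\mathrm du)\,\nu_u(\mathrm du').$$

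The law $\nu_u$ has covariance at most $\delta^2I_d$, by (F2). The function $F(u)=\int f\,\mathrm d\nu_u$ has gradient $\delta^{-2}\mathrm{Cov}_{\nu_u}\{f(u'),u'\}$, so $|\nabla F|^2\le\delta^{-2}\mathrm{Var}_{\nu_u}f$. Both $\mathrm{Var}_{\nu_u}f$ and $\{f(u)-F(u)\}^2$ are at most $\int\{f(u')-f(u)\}^2\nu_u(\mathrm du')$. By Step 1,
$$\mathrm{Var}f\le2\mathbb E(f-F)^2+2\mathrm{Var}F\le C(1+\delta^{-2}\log^2d)\,\mathcal E(f)\le Cd\log^2d\;\mathcal E(f).$$
Lemma A1(iii) completes the proof. □
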